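# Backup Copies in Games for Hybrid Logic

Claude

*Autonomous unpublished manuscript*

### From Bounded Duplication to Undecidability

**Abstract.** Freiman's disjunctive game captures validity in hybrid logic by letting the defending player make backup copies of game states. We study the game in which at most $w$ copies may be unfinished at a time. For every $w\ge4$ it is undecidable whether this player wins. This holds even for valid formulas with one nominal that are won with $w+1$ copies in a number of rounds depending only on $w$. Without nominals, the problem is Tower-complete for every $w\geq 4$, and respecting the bound can raise the length of the game from linear to non-elementary. The results carry over to Freiman's sequent calculus, where $w$ bounds the number of non-atomic formulas per sequent.

**Keywords:** Hybrid logic · games · proof complexity

## 1 Introduction

In Hintikka's semantic game, two players, *Me* and *You*, take a formula apart in order to settle its truth in a given model. The disjunctive strategies of Fermüller and Metcalfe [7] dispense with the model and compensate *Me* with the right to make backup copies of game states. Freiman [8] applied this idea to hybrid logic. He proved that *I* win the resulting disjunctive game exactly on the valid formulas, and he turned the search for winning strategies into an analytic calculus $\mathbf{DS}$. The method has since been generalized and applied to other logics [9,10].

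In these results the supply of copies is unlimited. Let us call an unfinished copy a *board*. Two boards suffice for every propositional tautology, and validity in hybrid logic is in PSPACE [1]. One may therefore hope to sharpen Freiman's theorem by a fixed bound on the number of boards, or at least by an algorithm that finds a strategy with as few boards as possible.

Our main result is that neither improvement exists. For each $w\ge4$ we construct valid formulas with one nominal that *I* win quickly with $w+1$ boards, but for which it is undecidable whether $w$ boards suffice. We also show that the nominal is essential: for orthodox modal formulas the question is decidable, and Tower-complete. Some orthodox formulas of size $n$ can be won with four boards, yet take non-elementarily many rounds even with $n^{1/3-\varepsilon}$ boards.

The closest earlier work concerns the width of resolution proofs [2] and of propositional tableaux [14]. Berkholz [3] proved that deciding resolution width is EXPTIME-complete, and that saving one unit of width can raise the length of a refutation from constant to $\Omega(n^{w-1})$. Further *supercritical* trade-offs, in which restricting one resource pushes another beyond its worst case, appear in [15,16,12]. Resolution of fixed width is nevertheless decidable in polynomial time. Our measure differs in that finished games are not counted, and the results below make no claim about resolution.

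Several of our tools are borrowed. Retracting an $\exists\forall$-claim is familiar from games with backtracking [5], and replacing variables by disjunctions from pebbling formulas [2]. Gadgets that tie up all of a player's pebbles are used in [3]. Nested counters go back to Stockmeyer [18] (see [11] for a modal version), and spy points to Blackburn and Seligman [4]. The main new idea is that *I* can enforce a frame condition by threatening a move that *I* can afford only once.

Section 2 recalls the disjunctive game, and Section 3 states the results. Section 4 shows how four boards simulate programs with two pointers. We apply this to orthodox formulas in Section 5 and prove undecidability in Section 6. Section 7 transfers the results to $\mathbf{DS}$.

## 2 Preliminaries

We follow [8]. Formulas are built from propositional variables $p$ and nominals $i,j$:
$$\phi::=p\mid i\mid R(i,j)\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\to\phi\mid\neg\phi\mid @_i\phi\mid\Box\phi\mid\Diamond\phi .$$
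They are interpreted in Kripke models in which each nominal names one world. The formula $i$ holds just at the world named $i$, $@_i\phi$ says that $\phi$ holds there, and $R(i,j)$ says that there is an edge from $i$ to $j$. The formulas $p$, $i$ and $R(i,j)$ are *elementary*. A formula is *orthodox* if no nominal occurs in it. Long conjunctions and disjunctions abbreviate nested binary ones.

A *game state* has the form $\mathbf O,u:\phi$ or $\mathbf P,u:\phi$, where $u$ is a nominal. We read the first as *Your claim* that $\phi$ is true at $u$, and the second as *Your* claim that it is false there. The moves are as follows.

| State | Owner | Next state |
|---|---|---|
| $\mathbf O,u:\phi\wedge\psi$ | *I* | $\mathbf O,u:\phi$ or $\mathbf O,u:\psi$ |
| $\mathbf O,u:\phi\vee\psi$ | *You* | $\mathbf O,u:\phi$ or $\mathbf O,u:\psi$ |
| $\mathbf O,u:\phi\to\psi$ | *You* | $\mathbf P,u:\phi$ or $\mathbf O,u:\psi$ |
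| $\mathbf O,u:\neg\phi$ | *You* | $\mathbf P,u:\phi$ |
| $\mathbf O,u:@_v\phi$ | *You* | $\mathbf O,v:\phi$ |
| $\mathbf O,u:\Box\phi$ | *I* | $\mathbf O,v:\neg R(u,v)\vee\phi$, for any nominal $v$ |
| $\mathbf O,u:\Diamond\phi$ | *You* | $\mathbf O,v:R(u,v)\wedge\phi$, for any nominal $v$ |

For $\mathbf P$-states, exchange the two players and the letters $\mathbf O$ and $\mathbf P$.

The *disjunctive game* is played on finite multisets of game states. In the game for $\phi$, *You* first choose a nominal $i$, which yields the single state $\mathbf P,i:\phi$. In each later round a non-elementary state is selected, and its owner replaces it by a next state. If *I* am the owner, *I* may instead *duplicate* it. *I* win if all states become elementary and no model makes all of *Your* claims true. Infinite runs are not won by *Me*.

The selection is made by a *regulation*, a function of the current multiset. By [8, Proposition 1], $\phi$ is valid iff *I* have a winning strategy under some regulation.

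We write $[m]=\{1,\dots,m\}$, $\exp_0(n)=n$, $\exp_{d+1}(n)=2^{\exp_d(n)}$ and $\mathrm{tow}(d)=\exp_d(1)$. The class Tower consists of the problems decidable in time $\mathrm{tow}(g(n))$ for some elementary function $g$. Completeness refers to elementary many-one reductions [17].

## 3 A Game with Few Boards

**Definition 1.** The non-elementary members of a multiset of game states are its *boards*, counted with multiplicity. The elementary ones are its *assertions*. *I win $\phi$ with $w$ boards* if, under some regulation, *I* have a winning strategy in which there are never more than $w$ boards.

We may let *Me* select the states. Up to renaming of nominals, a multiset has finitely many successors. Hence, if *I* can win, then *I* can win within a bounded number of rounds. The selections of a fastest strategy can be made to depend only on the current multiset, so they form a regulation. By the same finiteness, whether *I* win $\phi$ with $w$ boards within $r$ rounds is decidable in time elementary in $|\phi|+w+r$.

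*I* can *discard* a board by playing it out without duplication. This takes $O(|\phi|)$ rounds and no further board. In particular, *I* can finish and win as soon as the assertions are inconsistent. With one spare board *I* can *collect* an assertion, such as $R(u,v)$ from $\mathbf O,v:R(u,v)\wedge\psi$, by duplicating the state and playing out the copy.

**Example 1.** *I* win every propositional tautology with two boards. *I* keep the first state that *I* own. Given a valuation satisfying the assertions so far, *I* play out a copy so that *Your* claim stays false under this valuation. This produces a new assertion, which can happen only finitely often.

**Example 2.** Without a bound on the boards, *I* win every valid orthodox formula of size $n$ in $O(n)$ rounds, by following the usual tableau for $\mathbf K$ [6]. *I* decompose the Boolean connectives, keeping both sides whenever the choice is *Mine*. Unless the assertions clash, the claim under one of *Your* modal boards is inconsistent with the claims under *My* modal boards. *I* let *You* choose a nominal on that board, collect the edge, choose the same nominal on *My* boards, and discard the rest. Repeating this visits each subformula occurrence at most once.

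With a bound, the situation is very different.

**Theorem 1.** Let $w\ge4$. From a two-counter machine one can compute a valid formula $\phi$, with a single nominal and without $@$ or $R$, such that:

1. *I* win $\phi$ with $w+1$ boards, within a number of rounds that depends only on $w$.
2. *I* win $\phi$ with $w$ boards iff the machine halts.

Halting of two-counter machines started on empty counters is undecidable [13]. So the least number of boards needed for a valid formula is not computable. Moreover, no computable function of $\phi$ bounds the length of a fastest win with $w$ boards.

**Theorem 2.**

1. For all $d\ge1$ and $w\ge4$ there is an orthodox formula of modal depth at most $d+3$ and size $2^{O(d)}w^3$ that *I* win with four boards, but for which *I* need at least $\mathrm{tow}(d)$ rounds even with $w$ boards.
2. If *I* win an orthodox formula of size $n$ and modal depth $d$ with $w$ boards, then *I* can do so within $\exp_{d+O(1)}(n+w)$ rounds.
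3. For each fixed $w\ge4$, deciding whether *I* win a given orthodox formula with $w$ boards is Tower-complete.

Given $\varepsilon>0$, take $w=2^{cd}$ in part 1, for a large constant $c$. The resulting formulas of size $n$ need $\mathrm{tow}(\Omega(\log n))$ rounds with $n^{1/3-\varepsilon}$ boards, against the $O(n)$ rounds of Example 2.

## 4 A Game for Pointers

Our programs run on rooted trees. Each node, or *cell*, carries a letter $0$ or $1$, and the root carries $1$.

**Definition 2.** A *program* has finitely many control states, among them a start state $s_0$ and some accepting states, and finitely many instructions $(s,\mathit{op},s')$. A *configuration* $(s,u,v)$ consists of a control state and two cells. The instruction $(s,\mathit{op},s')$ leads from it to $(s',v',u)$, where $v'$ is:

- $v$, for $\mathsf{stay}$;
- $u$, for $\mathsf{copy}$;
- the parent of $v$, for $\mathsf{up}$;
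- a child of $v$ chosen by *Me*, for $\mathsf{down}$;
- a child of $v$ supplied by *You*, for $\mathsf{new}$;
- $v$, provided that its letter is $0$ or $1$ respectively, for $\mathsf{if}_0$ and $\mathsf{if}_1$.

Play starts in $s_0$ with both pointers at the root. *I* choose among the applicable instructions, and *I* win on reaching an accepting state. In the *growing game*, the tree initially consists of the root, and $\mathsf{new}$ appends a leaf whose letter *You* choose. In the *game over a tree $U$*, the tree is fixed, and *You* must answer $\mathsf{new}$ with an existing child or lose.

A program is *levelled* if the control state determines the depths of both pointers. We translate a levelled program and a number $w\ge4$ into an orthodox formula.

Let $M=3w+1$, and call the elements of $[M]$ *tags*. For each index $\alpha$ that is either a tag or a triple $(s,a,b)$ of a control state and two tags, take a variable $q_\alpha$ and define the *flag*
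$$e_\alpha:=\Diamond(q_\alpha\wedge\Box q_\alpha).$$
The variable $t$ marks cells, and $p$ stands for the letter $1$. Put $\boxdot\psi:=\Box(\neg t\vee\psi)$, and let $\forall_k$ be a string of $k$ operators $\boxdot$. Let
$$F(s,a,b):=e_a\wedge e_{s,a,b},\qquad \mathit{Start}:=p\wedge\bigvee_{c\in[M]}F(s_0,c,c).$$
Informally, $F(s,a,b)$ says that this cell has tag $a$, that it holds the first pointer in state $s$, and that the second pointer is at the cell with tag $b$.

Consider an instruction $(s,\mathit{op},s')$ and tags $a,b$. Let $k$ and $k'$ be the depths of the first and second pointer in $s$, and put $\mathit{Next}:=\bigvee_{c\in[M]}F(s',c,a)$. The associated *rule* is
$$\forall_k\neg e_{s,a,b}\ \vee\ \mathit{Act},$$
where $\mathit{Act}$ is given by the following table.

| $\mathit{op}$ | $\mathit{Act}$ |
|---|---|
| $\mathsf{stay}$ | $\forall_{k'}(\neg e_b\vee\mathit{Next})$ |
| $\mathsf{copy}$ | $\forall_{k}(\neg e_a\vee\mathit{Next})$ |
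| $\mathsf{up}$ | $\forall_{k'-1}(\boxdot\neg e_b\vee\mathit{Next})$ |
| $\mathsf{down}$ | $\forall_{k'}(\neg e_b\vee\boxdot\mathit{Next})$ |
| $\mathsf{new}$ | $\forall_{k'}(\neg e_b\vee\Diamond(t\wedge(p\vee\neg p)\wedge\mathit{Next}))$ |
| $\mathsf{if}_0$ | $\forall_{k'}(\neg e_b\vee p\vee\mathit{Next})$ |
| $\mathsf{if}_1$ | $\forall_{k'}(\neg e_b\vee\neg p\vee\mathit{Next})$ |

For accepting $s$ and all $a,b$ there is also the *final rule* $\forall_k\neg e_{s,a,b}$. Let $\mathit{Rules}$ be the conjunction of all rules, and let $\Psi:=\mathit{Start}\wedge\mathit{Rules}$. We play the game for $\neg\Psi$, which reaches $\mathbf O,i:\Psi$ after two rounds.

### *My* way to play

**Lemma 1.** If $\mathbf O,u:e_\alpha$ and $\mathbf P,u:e_\alpha$ are both boards, then after discarding all others *I* win with three boards.

*Proof.* *You* choose some $u'$ on the first board. *I* collect $R(u,u')$ and $q_\alpha$ at $u'$, and keep $\mathbf O,u':\Box q_\alpha$. On the second board *I* choose $u'$. To avoid a contradiction, *You* must go on to $\mathbf P,u':\Box q_\alpha$ and choose some $u''$. *I* collect the assertions that $R(u',u'')$ is true and that $q_\alpha$ is false at $u''$. Now *I* choose $u''$ on the first board, and both of *Your* options are contradictory. ∎

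**Lemma 2.** If *I* win the growing game, then *I* win $\neg\Psi$ with four boards.

*Proof.* *I* keep $\mathbf O,i:\Psi$ as a *master board* and follow *My* strategy for the growing game. Each cell is represented by a nominal, the root by $i$. These nominals need not be distinct. *I* make sure that *You* have asserted the edges of the tree, the letters, and $t$ at every non-root cell. Hence *I* can steer a prefix $\forall_k$ to any cell of depth $k$, since leaving the path contradicts an assertion.

A configuration $(s,u,v)$ is represented by two further boards of the form
$$\mathbf O,u:F(s,a,b)\qquad\text{and}\qquad\mathbf O,v:F(\tilde s,b,\tilde b).$$
Initially *I* take a copy of the master board to $\mathit{Start}$, collect $p$, and duplicate the disjunct that *You* choose.

To execute an instruction, *I* take a copy of the master board to its rule for $a,b$. This is the fourth board. If *You* choose the left disjunct, *I* steer to $u$ and win by Lemma 1. Otherwise *I* steer $\mathit{Act}$ to $v$; for $\mathsf{copy}$ *I* steer to $u$, and for $\mathsf{up}$ to the parent of $v$. If *You* choose the disjunct with the negated flag, Lemma 1 applies again, in the case of $\mathsf{up}$ after one more step to $v$.

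Otherwise *I* discard the board representing the second pointer. For $\mathsf{down}$, *I* go on to the child of *My* choice. For $\mathsf{new}$, the nominal that *You* choose represents the new leaf, and *I* use the spare board to collect its edge, $t$ and its letter. For $\mathsf{if}_0$ and $\mathsf{if}_1$, the literal contradicts an assertion. So in every case *You* arrive at $\mathit{Next}$ at $v'$ and choose some $F(s',c,a)$. Together with $\mathbf O,u:F(s,a,b)$, this represents $(s',v',u)$.

In an accepting state *I* steer the final rule to $u$ and apply Lemma 1. ∎

### *Your* way to play

The point of flags is that *You* can change their truth values without falsifying any assertion. Only boards can hold *You* to an earlier value, and there are too few boards to cover all tags.

**Lemma 3.** Let $U$ be a countable tree. If *I* cannot win the game over $U$ within $T$ steps, then *I* cannot win $\neg\Psi$ with $w$ boards within $T$ rounds.

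*Proof.* For $T$ rounds, *You* maintain a model in which all assertions are true.

*The model.* Initially it is $U$, with edges from parents to children, $t$ true everywhere, $p$ given by the letters, and all $q_\alpha$ false. Its worlds are named by distinct nominals, infinitely many nominals are left free, and *You* start the game at the root. Each world added later receives a free nominal. If *I* choose a free nominal, *You* give it to a new isolated world at which all variables are false.

*You* have two further operations:

- To *set* $e_\alpha$ at a cell, give the cell a new childless successor at which only $q_\alpha$ is true.
- To *clear* $e_\alpha$, give every $q_\alpha$-world a new successor at which all variables are false.

Thus $e_\alpha$ is true exactly where it has been set since it was last cleared. Edges and valuations among existing worlds never change, so assertions stay true.

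Once a board has reached a true claim $e_\alpha$ or $\neg e_\alpha$, *You* move on it and on its descendants so as to keep the claims true. By the form of $e_\alpha$, the claims descending from $e_\alpha$ can be falsified only by clearing it, and those descending from $\neg e_\alpha$ only by setting it.

*The invariant.* *You* keep a partial map $\pi$ from tags to cells such that, after round $r\le T$:

> $(*)$ Each $e_a$ is true at most at $\pi(a)$. If $e_{s,a,b}$ is true somewhere, then $\pi(a)$ and $\pi(b)$ are defined, and *I* cannot win from $(s,\pi(a),\pi(b))$ within $T-r$ steps.

A board that descends from a rule for $a,b$ *uses* the tags $a$ and $b$. Once *You* have decided on the disjunct with index $c$ in $\mathit{Next}$ or $\mathit{Start}$, that board and its descendants also use $c$. At most $3w<M$ tags are in use at any time.

*The moves.*

- At $\boxdot\psi$, if *I* choose a non-successor, *You* deny the edge. If *I* choose a successor that is not a cell, *You* choose $\neg t$. Otherwise *You* continue with $\psi$.
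- At a non-final rule, *You* choose the left disjunct if $e_{s,a,b}$ is false everywhere, and $\mathit{Act}$ otherwise.
- In $\mathit{Act}$, the *critical cell* is $\pi(b)$; for $\mathsf{copy}$ it is $\pi(a)$, and for $\mathsf{up}$ it is the parent of $\pi(b)$, if there is one. At every other cell *You* choose the disjunct with the negated flag.
- At the critical cell *You* choose the literal of $\mathsf{if}_0$ or $\mathsf{if}_1$ if it is true, and otherwise proceed towards $\mathit{Next}$. For $\mathsf{new}$ *You* choose a child as described below, and *You* answer $p\vee\neg p$ truthfully.
- When *You* have to move at $\mathit{Next}$ at a cell $v'$, *You* decide on an unused tag $c$. *You* clear all flags whose index contains $c$, put $\pi(c):=v'$, and set $e_c$ and $e_{s',c,a}$ at $v'$. The disjunction in $\mathit{Start}$ is treated in the same way, with the flags $e_c$ and $e_{s_0,c,c}$ at the root.

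*Correctness.* A flag is neither set nor cleared while all tags in its index are in use, and $\pi$ does not change on tags in use. So every flag or negated flag that *You* decide on is true when it is reached, and the claims descending from it stay true. The final rules cause no trouble: by $(*)$, their flags are false everywhere.

It remains to check $(*)$ when a flag with a triple index is set. For $\mathit{Start}$ this is the hypothesis of the lemma. For $\mathit{Next}$, suppose that *You* chose the enclosing $\mathit{Act}$ in round $r$. By $(*)$, *I* cannot win from $(s,\pi(a),\pi(b))$ within $T-r+1$ steps, and $\pi(a),\pi(b)$ have not changed since. For $\mathsf{new}$, there is therefore a child $v'$ of $\pi(b)$ such that *I* cannot win from $(s',v',\pi(a))$ within $T-r$ steps. This is the child that *You* choose. For the other operations, $\mathit{Next}$ is reached only at cells $v'$ for which *I* could have moved to $(s',v',\pi(a))$, so the same bound holds. ∎

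## 5 A Tower of Rounds

### Counting with two pointers

Since $\mathsf{stay}$ swaps the pointers, we may call them $x$ and $y$ and apply any operation to either. Programs can also assign one pointer to the other, branch on letters, branch at *My* discretion, and *abort* by entering a non-accepting state without instructions.

Every cell is a *$0$-numeral*, of value $0$. A cell is an *$(\ell+1)$-numeral* if its children are $\ell$-numerals and take each of the values $0,\dots,\mathrm{tow}(\ell)-1$ exactly once. Their letters, in this order, form the *word* of the cell. Its value is the number written by this word, least significant digit first. The word of a $0$-numeral is empty. On level $\ell$ we write $\max$ for $\mathrm{tow}(\ell)-1$.

A *condition* is a deterministic finite automaton that reads the words of $x$ and $y$ in parallel. Examples are $x=y$, $x=y+1$, $x=0$ and $x=\max$.

We define procedures by recursion on $\ell$. The procedure $\mathrm{Test}_\ell(C)$ evaluates the condition $C$. Both $\mathrm{assume}_\ell(C)$ and $\mathrm{assert}_\ell(C)$ call it. If the answer is negative, the first aborts and the second accepts. $\mathrm{Test}_0(C)$ returns the verdict of $C$ on empty words, while $\mathrm{Clone}_0$ and $\mathrm{Build}_0$ do nothing. Below, `read` feeds the two current letters to $C$, and $f$ is a length-preserving function on words whose graph is a condition.

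```
Test[ℓ+1](C):
    down x; down y; assume[ℓ](x = y = 0); read
    while not Test[ℓ](x = max):
        up x; down x; assume[ℓ](x = y + 1)
        up y; down y; assume[ℓ](x = y); read
    up x; up y; return the verdict of C

Clone[ℓ+1]:
    repeat as often as I wish:
        down x; new y; accept if the letters differ
        Clone[ℓ]; up x; up y

Chain[ℓ](f):
    new x; y := x; Build[ℓ]; assert[ℓ](x = 0)
    while not Test[ℓ](x = max):
        up y; new y; Fill[ℓ]; assert[ℓ](y = f(x)); x := y
    up x; up y
```

Here $\mathrm{Fill}_\ell$ is $\mathrm{Clone}_\ell$ without the comparison of letters in the outermost loop, and $\mathrm{Build}_{\ell+1}$ is $\mathrm{Chain}_\ell$ for the successor function modulo $\mathrm{tow}(\ell)$.

The program $\Pi_{d,f}$ runs $\mathrm{Chain}_d(f)$ and then accepts. With all calls expanded, it is levelled and its pointers have depth at most $d+1$. Only finitely many fixed conditions occur below the top level, so its size is $2^{O(d)}$ times that of the automaton for $f$.

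**Lemma 4.** Let $T\le\infty$ be the number of iterations of $f$ needed to get from $0$ to $\max$ on level $d$.

1. If $T<\infty$, then *I* win the growing game for $\Pi_{d,f}$.
2. Over a tree whose root is a $(d+1)$-numeral, *I* cannot win within $T$ steps. If $T=\infty$, *I* cannot win at all.

*Proof.* Each procedure that returns restores both pointers. Start $\mathrm{Test}_\ell$ on two $\ell$-numerals. By induction on $\ell$, it never accepts or uses $\mathsf{new}$, any answer it returns is correct, and *I* can make it return. Indeed, its assumptions say precisely that *I* visit the children in increasing order.

(1) By induction on $\ell$, *I* can achieve each of the following, unless the program accepts earlier.

- If $x$ is an $\ell$-numeral and $y$ is a new leaf, then $\mathrm{Fill}_\ell$ turns $y$ into an $\ell$-numeral, and $\mathrm{Clone}_\ell$ turns it into one with the value of $x$. For this *I* visit each child of $x$ once.
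- If both pointers are at one leaf and the iteration of $f$ reaches $\max$, then $\mathrm{Chain}_\ell(f)$ gives this leaf children that are $\ell$-numerals of values $0,f(0),\dots,\max$. A wrong value violates an assertion of the program, which then accepts. In particular, $\mathrm{Build}_{\ell+1}$ produces an $(\ell+1)$-numeral.

Completed numerals are never changed, because $\mathsf{new}$ is applied only to cells under construction. The case $\ell=d$ gives the claim.

(2) Every cell of depth $d+1-\ell$ is an $\ell$-numeral. In $\mathrm{Clone}$ and $\mathrm{Fill}$, *You* answer $\mathsf{new}$ with the child that has the value of $x$. In $\mathrm{Chain}$, *You* answer first with the child of value $0$, and then with the child of value $f(x)$. Now $\mathrm{Clone}$ is called only on numerals of equal value, so the letters that it compares agree. All calls of $\mathrm{assert}$ succeed as well. Hence the program can accept only after its first step and $T$ passes through its outermost loop. ∎

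*Proof (of Theorem 2, part 1 and hardness in part 3).* For part 1, translate $\Pi_{d,f}$ with the successor function, so that $T=\mathrm{tow}(d)-1$. There are $2^{O(d)}M^2$ rules, each of size $O(d+M)$ and modal depth at most $d+3$. Lemmas 2, 3 and 4 give the claim.

For hardness, fix a deterministic one-tape Turing machine for a problem in Tower. Given an input, compute in elementary time a number $d$ such that all configurations of the run can be coded by binary words of length $\mathrm{tow}(d-1)$. Use a block code whose block length is a power of two and which avoids the words $0$ and $\max$. Let $f$ send $0$ to the initial configuration, each non-halting configuration to its successor if that fits, and each accepting configuration to $\max$. Let it fix all other words. The graph of $f$ is recognized by an automaton computable in elementary time. By the same three lemmas, *I* win the resulting formula with $w$ boards iff the machine accepts. ∎

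### Why a tower is enough

*Proof (of Theorem 2, part 2 and membership in part 3).* Consider the following *tree game*, in which the nominals are the nodes of a finite tree. It starts with $\mathbf P,i:\phi$ at a single root $i$, and at most $w$ boards are allowed. The moves are those of the disjunctive game, with three changes:

- *Your* modal move at $u$ appends a new child to $u$ and chooses it.
- *My* modal move at $u$ must choose a child of $u$.
- *I* may delete a board.

*I* win as soon as some node carries two opposite assertions. The tree has height at most $d$, and $R(u,v)$ occurs only at $v$, with $u$ the parent of $v$.

A win in $r$ rounds of the tree game gives a win with $w$ boards in $O(n(r+w))$ rounds of the disjunctive game. *I* represent each node by the nominal that *You* chose for it, and *I* discard instead of deleting.

Conversely, suppose that *I* win the disjunctive game with $w$ boards. Let *You* always choose nominals that have not yet occurred, so that they form a tree. Whenever *I* choose a non-child, let *You* deny the edge, and regard that board as deleted. Only tree edges are ever asserted to exist, and no equalities are asserted. So the assertions become inconsistent only if some node carries two opposite ones. Thus *I* win the tree game.

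It remains to bound the length of the tree game. Give the boards distinct numbers from $[w]$. The *label* of a node consists of its set of assertions and its numbered boards, with nominals suppressed. Its *type* consists of its label and the set of types of its children. There are at most $2^{O(n)}\cdot O(n)^w$ labels, and hence at most $\exp_{d+O(1)}(n+w)$ types of roots.

A *homomorphism* from a position $X$ to a position $X'$ is a map of nodes that preserves the root, the edges and the assertions, and carries the numbered boards of $X$ exactly onto those of $X'$. Each of *My* moves in $X$ can be copied to $X'$, and each of *Your* answers in $X'$ can be copied back, so that a homomorphism still exists. Hence a win within $r$ rounds from $X$ gives one from $X'$. If the two roots have the same type, there are homomorphisms in both directions: recursively send each child to a child of the same type.

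So the set $W_r$ of positions won within $r$ rounds is a union of classes of positions with equal root type. The sequence $W_0\subseteq W_1\subseteq\cdots$ is constant from its first repetition on. Therefore every winning position is won within as many rounds as there are root types. This proves part 2. Searching the game to the resulting depth gives membership in Tower. ∎

## 6 One Nominal and One Threat

In the tree game, modal depth limits how far *I* can reach. To simulate counters we want a *spy point*, a world that sees every cell. Such a point is usually enforced with a binder, which our language lacks. We use instead a nominal $j$ that *I* can force onto any non-root cell, but only at the price of all *My* boards. *You* cannot know where this will happen, and so *You* must behave as if the spy point saw every cell.

Fix $w\ge4$. Take further flags $g_{h,a}$ for $h\in[w-1]$ and $a\in[w]$, built like the $e_\alpha$ from variables of their own. Their indices are not tags. Define
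$$\mathit{Once}(\chi):=\bigwedge_{h}\bigvee_{a}g_{h,a}\ \wedge\bigwedge_{a_1,\dots,a_{w-1}\in[w]}\Big(\big(\bigvee_h\neg g_{h,a_h}\big)\vee\chi\Big).$$
We call the conjuncts of the second group *checks*.

**Lemma 5.** From $\mathbf O,u:\mathit{Once}(\chi)$, with $w-1$ spare boards, *I* can either win or obtain $\mathbf O,u:\chi$.

*Proof.* For each $h$, *I* take a copy to $\bigvee_a g_{h,a}$ and keep the disjunct $g_{h,a_h}$ that *You* choose. Then *I* take the original board to the check for $a_1,\dots,a_{w-1}$. Unless *You* choose $\chi$, Lemma 1 applies. ∎

We write a two-counter machine as a program whose counters are the depths of the two pointers. An increment is $\mathsf{new}$, followed by acceptance if the new letter is $1$. A zero test reads the letter. A decrement, performed only on a nonzero counter, is $\mathsf{up}$. The halting state is accepting.

If the machine halts, *I* win the growing game, since the simulation is faithful as long as *You* choose the letter $0$. If it does not halt, *I* cannot win over the infinite path $0\to1\to2\to\cdots$ in which only the root has the letter $1$.

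Form $\mathit{Start}$ and $\mathit{Rules}$ as in Section 4, but now with
$$\boxdot\psi:=\Box(j\vee\neg t\vee\psi)$$
and with every prefix $\forall_k$ read as a single $\boxdot$. The program then need not be levelled. Put
$$\mathit{Spy}:=\Diamond j\ \wedge\ \Diamond(\neg j\wedge t\wedge\Diamond t)\ \wedge\ \boxdot\boxdot\mathit{Once}(j)\ \wedge\ \boxdot\mathit{Once}(\Box\neg j),$$
$$\Psi:=\mathit{Spy}\wedge\big(\Diamond(\neg j\wedge t\wedge\mathit{Start})\wedge\mathit{Rules}\big),\qquad\phi:=\neg\Psi .$$

*Proof (of Theorem 1, part 1).* *I* move to $\mathbf O,i:\mathit{Spy}$ and keep this board, which leaves $w$ others. From the second conjunct *I* obtain nominals $u,v$ with the assertions $R(i,u)$, $R(u,v)$, $t$ at both, and $j$ false at $u$.

Next *I* steer the third conjunct through $u$ to $v$. Either *You* choose the disjunct $j$ at $v$, or Lemma 5 makes *You* assert it. *I* discard the leftover boards, steer the fourth conjunct to $u$, and obtain $\mathbf O,u:\Box\neg j$ by Lemma 5. Choosing $v$ gives a contradiction. The strategy does not involve the machine, so its length depends only on $w$. In particular, $\phi$ is valid. ∎

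*Proof (of Theorem 1, part 2, right-to-left).* Suppose that the machine halts. *I* keep $\mathbf O,i:\Psi$ as the master board. From $\Diamond j$, *I* collect assertions that imply $R(i,j)$. From $\Diamond(\neg j\wedge t\wedge\mathit{Start})$, *I* obtain the nominal of the root cell, with the assertions that it is a successor of $i$, satisfies $t$ and falsifies $j$.

Now *I* play as in Lemma 2, steering each prefix $\forall_k$ directly from $i$ to the desired cell. *You* have two new ways to leave the path at a cell $v$:

- (a) asserting that $R(i,v)$ is false;
- (b) asserting that $j$ is true at $v$.

Call either of these a *deviation at $v$*. If *You* never deviate, *I* win as before. We show by induction on the depth of $v$ that, after a deviation at $v$, *I* win with $w$ boards, provided that *I* still hold the master board.

At the root cell, both deviations contradict an assertion. Otherwise let $u$ be the parent of $v$. *I* discard everything except the master board. *I* take a copy to $\boxdot\boxdot\mathit{Once}(j)$ in case (a), or to $\boxdot\mathit{Once}(\Box\neg j)$ in case (b), and choose $u$. If *You* deviate at $u$, the induction hypothesis applies. If not, *I* discard the master board too, so that $w-1$ boards are spare.

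In case (a) *I* go on to $v$, where *You* assert $j$, either voluntarily or by Lemma 5. Since the assertions imply $R(i,j)$, this contradicts the denial of $R(i,v)$. In case (b) Lemma 5 gives $\mathbf O,u:\Box\neg j$, and *I* win by choosing $v$. ∎

*Proof (of Theorem 1, part 2, left-to-right).* Suppose that the machine does not halt, and fix any $T$. We show that *I* cannot win with $w$ boards within $T$ rounds.

*You* use the strategy of Lemma 3 over the infinite path. The model has one additional world $i$, at which *You* start the game. It has an edge to every cell, and all variables are false there. The nominal $j$ is not among the free nominals, and *You* leave its value open. *You* keep every assertion true *whichever of the cells $1,2,\dots$ is named by $j$*. The following cases are new.

*The nominal $j$.* If *I* choose $j$ at some $\boxdot\psi$, *You* go to the disjunct $j$, and so assert only that $j$ holds at $j$. Inside a flag $\Diamond(q\wedge\Box q)$ there are two places where *I* can choose $j$. At $\mathbf P,u:\Diamond(q\wedge\Box q)$, *You* go to $\mathbf P,j:q$, which is correct because $q$ is false at all cells. At $\mathbf O,u':\Box q$, *You* deny $R(u',j)$, which is correct because $u'$ has no successors.

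*The new diamonds.* *You* answer $\Diamond j$ with $j$, the two diamonds containing $\neg j$ with the cell $0$, and the inner $\Diamond t$ with the cell $1$. The resulting assertions are true for every permitted value of $j$.

*The formulas $\mathit{Once}(\chi)$.* These are reached only at cells $u$. When *You* have to move at $\bigvee_a g_{h,a}$, *You* pick an $a$ such that no board is committed to $\neg g_{h,a}$. *You* set $g_{h,a}$ at $u$ and *commit* the board to it. This means that *You* head for this disjunct and then keep *Your* claims true. Descendants inherit the commitment. Each board has at most one commitment and there are at most $w-1$ other boards, so a suitable $a\in[w]$ exists.

Now suppose that *You* have to move at the check for $a_1,\dots,a_{w-1}$. If for some $h$ no board is committed to $g_{h,a_h}$, *You* clear this flag and commit the board to $\neg g_{h,a_h}$. Thus no flag is cleared while a board is committed to it, and none is set while a board is committed to its negation. All committed boards therefore carry true claims.

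In the remaining case, each of the $w-1$ flags $g_{h,a_h}$ has a board committed to it. These boards and the check are then all the boards there are. *You* now fix the value of $j$ and choose $\chi$:

- If $\chi$ is $j$, then $u$ was reached through two operators $\boxdot$. So $u$ is a child of a cell and $u\ge1$. Let $j$ name $u$.
- If $\chi$ is $\Box\neg j$, let $j$ name $u+2$.

At this point every assertion and the claim on every board is true in one model. *You* keep them true for the rest of the game. ∎

## 7 From Strategies to Narrow Proofs

The calculus $\mathbf{DS}$ of [8] writes a multiset of game states as a sequent, with the $\mathbf O$-states on the left and the $\mathbf P$-states on the right. Its axioms are the valid elementary sequents. Its rules are the moves of Section 2, read upwards, with eigenvariables for *Your* choices of nominals and contraction for duplication. Define the *width* of a proof as the largest number of occurrences of non-elementary formulas in one of its sequents.

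**Corollary 1.** Theorems 1 and 2 hold for $\mathbf{DS}$-proofs of $\vdash\phi$, with width in place of boards and height in place of rounds. In particular, for each $w\ge4$, provability in width at most $w$ is undecidable, and it is Tower-complete for orthodox formulas.

*Proof.* Contraction applies to all formulas, whereas duplication applies only to *My* states. So consider the game in which *I* may duplicate any state. Both theorems hold for it, because neither *Your* strategies nor the analysis of the tree game relied on the restriction.

A winning strategy in this game yields a proof: at each of *Your* choices of a nominal, keep just one branch, with a fresh nominal. Conversely, *I* can follow a proof upwards, substituting *Your* actual choices for its eigenvariables. This wins, since substitution preserves the validity of elementary sequents. Under both translations boards correspond to width, and rounds to height. ∎

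## 8 Conclusion and Future Work

The disjunctive game finitizes the search for winning strategies, but no effective search can minimize the number of backup copies. For orthodox formulas, minimization is possible and necessarily non-elementary. With one nominal, saving a single board can turn a game of bounded length into one whose length has no computable bound.

Our simulation needs four boards: the master board, one for each pointer, and one to work on. We have not settled the cases of two and three boards. Theorem 1 also depends on the exact number of boards, whereas Theorem 2 tolerates a polynomial surplus. It would be interesting to know whether the least number of boards for a valid hybrid formula can be computed up to a constant factor.
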